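\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defn}[lem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ham}{ham}

\begin{document}
\title{Private Stochastic Convex Optimization:\\ The Price of Adding Noise Only Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The localization method of Feldman, Koren and Talwar (2020) attains the optimal excess loss in differentially private stochastic convex optimization by applying output perturbation repeatedly and adaptively. We ask whether one application can suffice. We allow any statistic of the data with values in any abelian group, any data-independent additive noise that makes the statistic private, and any post-processing.

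Under pure $\eps$-differential privacy the answer is negative. With $n$ samples in dimension $d\le \eps n$, the best excess loss of such algorithms is
\[
\frac1{\sqrt n}+\min\Big\{\sqrt{\frac{d}{\eps n}},\ \frac{d^{3/2}}{\eps n}\Big\}
\]
up to a factor $n^{o(1)}$, whereas localization achieves $1/\sqrt n+d/(\eps n)$. For $d\ge(\eps n)^{2/3}$, classical output perturbation is optimal in this class up to a constant. The lower bound rests on a property shared by all purely private additive mechanisms: when the noise is held fixed, the posterior distribution of the data is itself a stable function of the data. Under approximate privacy the polynomial gap disappears: a single addition of bounded noise attains the optimal rate up to logarithmic factors.
\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO) an algorithm receives $n$ independent convex $1$-Lipschitz losses on the unit ball of $\R^d$ and must approximately minimize their expectation. The oldest way to make such a computation differentially private (DP) is to add noise to a statistic of the data \cite{DMNS06}. Applied to a regularized empirical minimizer, this is called \emph{output perturbation} \cite{CMS11,LR21}. Under $\eps$-DP it has excess population loss $O(\sqrt{d/(\eps n)})$.

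Feldman, Koren and Talwar \cite{FKT20} showed that the same primitive becomes optimal when it is iterated. Their localization algorithms run about $\log n$ phases of output perturbation, and each phase is centered at the noisy output of the previous one. With Gaussian noise this gives the optimal $(\eps,\delta)$-DP rate $1/\sqrt n+\sqrt{d\ln(1/\delta)}/(\eps n)$ of \cite{BFTT19}. The utility analysis uses only the second moment of the noise. With a noise density proportional to $e^{-\|z\|/b}$ it therefore gives $\eps$-DP and excess loss
\begin{equation}\label{eq:opt}
O\Big(\frac1{\sqrt n}+\frac d{\eps n}\Big),
\end{equation}
which is also optimal (see \cite{BST14,ALD21}).

Is the iteration necessary? The failure of classical output perturbation does not answer this question. One could release a different statistic, possibly of much higher dimension: minimizers at many regularization levels, dual variables, or an error-correcting encoding of a solution. One could also tailor the noise to the statistic and decode the result nonlinearly. We call an algorithm \emph{one-shot} if its output is
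\[
\psi\big(\Phi(S)+Z\big),
\]
where $S$ is the dataset, $Z$ is independent of $S$, and the release $\Phi(S)+Z$ is differentially private. The statistic $\Phi$, the law of $Z$ and the decoder $\psi$ are otherwise unrestricted. Any non-adaptive composition of additive mechanisms is one-shot.

We determine the power of this class. Throughout, $0<\eps\le1$ and $n\ge2$.

\begin{thm}\label{thm:lower}
There are constants $c,C>0$ such that the following holds whenever $\kappa=\min\{d,\eps n/d\}\ge C$. For every one-shot $\eps$-DP algorithm there is a distribution over convex, $1$-Lipschitz, $\sqrt n$-smooth losses on which the expected excess population loss is at least
\[
e^{-C\sqrt{\ln\kappa}}\cdot\min\Big\{\sqrt{\frac d{\eps n}},\ \frac{d^{3/2}}{\eps n}\Big\}.
\]
If also $d\ge(\eps n)^{2/3}$, the lower bound improves to $c\sqrt{d/(\eps n)}$.
\end{thm}

\begin{thm}\label{thm:upper}
For convex $1$-Lipschitz losses there are one-shot algorithms with the following privacy guarantees and expected excess population losses:
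\begin{enumerate}
\item[(a)] $\eps$-DP and $O\big(\sqrt{d/(\eps n)}\big)$;
\item[(b)] $\eps$-DP and $O\big(1/\sqrt n+d^{3/2}\ln^{5/2}(n)/(\eps n)\big)$;
\item[(c)] $(\eps,\delta)$-DP and $O\big(1/\sqrt n+\sqrt d\,\ln^{3/2}(n)\ln(n/\delta)/(\eps n)\big)$, for $0<\delta<1/2$.
\end{enumerate}
\end{thm}

Part (a) is classical output perturbation. Combining (a), (b), Theorem~\ref{thm:lower} and the lower bounds for general algorithms gives the one-shot rate under pure DP in every dimension, up to a factor $n^{o(1)}$. For example, let $\eps=1$. Localization retains the non-private rate $n^{-1/2}$ up to $d=\sqrt n$. One-shot algorithms retain it only up to $d=n^{1/3+o(1)}$, and at $d=\sqrt n$ their excess loss is $n^{-1/4+o(1)}$. The lower bound already holds at the level of smoothness for which localization runs in linear time.

The main ideas are as follows.

\paragraph{Posterior stability:}
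Run a one-shot algorithm on two neighboring datasets with the same noise. Privacy says that the noise is almost invariant under the translation that maps one release to the other. Since translations commute, this translation changes the likelihood of \emph{every} dataset by a factor of at most $e^\eps$. The two releases therefore induce almost the same posterior. This is the only property of additive noise that we use.

\paragraph{A hidden kernel:}
In the hard instance, most informative samples force the solution to lie near the kernel of a random matrix $M$. The others form $K$ small groups, each of which pulls the solution in its own random direction. A good solution must respond to a typical group. Learning one new direction in $\ker M$ takes $\Omega(d)$ nats, and a group is too small to change the log-posterior by that much. So when a group is resampled, the solution stays near a fixed subspace of dimension at most $K$, which is nearly orthogonal to the new pull. This suffices when $K\lesssim\sqrt d$. To reach $K=d^{1-o(1)}$ we apply the argument along a tree of datasets, and show that only a few dimensions of the subspace are chosen late.

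\paragraph{Stable rounding:}
For parts (b) and (c) we sample from a regularized exponential mechanism using public randomness, so that the sample is likely to be unchanged by any small number of deletions. We release an encoding of the sample, multiplied by a weight that measures its stability. Decoding requires a weight of about $d/\eps$ under pure DP, but only about $\ln(1/\delta)/\eps$ under approximate DP, where the noise can be bounded.

\paragraph{Related work:}
For linear queries on databases of unbounded size, data-independent noise is essentially optimal among all purely private mechanisms \cite{HT10,BDKT12}. Other work compares noise distributions for a given query \cite{DSZ21,WBP26}. We are not aware of an earlier lower bound for optimization that separates general private algorithms from additive noise with an arbitrary statistic, noise law and decoder.

Penalizing distance from a random kernel, and charging $\Omega(d)$ bits for each robustly independent vector near it, are ideas from the memory lower bound of Marsden et al.~\cite{MSSV22}. Menart and Nikolov \cite{MN25} use a hidden-subspace penalty to bound the gradient complexity of private oracles. Correlating an output with individual inputs is the fingerprinting method \cite{DSSUV15}. Our upper bounds combine the mechanism of Gopi, Lee and Liu \cite{GLL22} with Poisson correlated sampling \cite{LE18} and with stability tests in the style of propose-test-release \cite{DL09}. Deletion-based tests appear in \cite{KL23,GKK23}, and correlated sampling links privacy to replicability in \cite{BGH23}.

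\paragraph{Limitations:}
The algorithms in (b) and (c) are not computationally efficient. For R\'enyi DP of all orders, which lies between the two notions treated here, we do not determine the one-shot rate with arbitrary noise. We also prove no lower bound for two or more adaptive releases.

\section{Preliminaries}

\subsection{Convex Loss Minimization}
Let $\K$ be the unit ball of $\R^d$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A sample is a convex $1$-Lipschitz function on $\K$, and a dataset $S=(f_1,\dots,f_n)$ is drawn i.i.d.\ from a distribution $\mathcal P$. The population loss is $F(w)=\E_{f\sim\mathcal P}f(w)$. The excess loss of $w$ is $F(w)-F^*$, where $F^*=\min_\K F$. A loss is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

\subsection{One-Shot Algorithms}
Let $\ham(S,S')$ be the number of positions in which two datasets differ. A randomized map $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\eps\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ whenever $\ham(S,S')=1$. It is $\eps$-DP if this holds with $\delta=0$. In that case the laws of $\mathcal A(S)$ and $\mathcal A(S')$ are within a factor $e^{\eps\ham(S,S')}$ for all $S,S'$.

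\begin{defn}
A \emph{one-shot $(\eps,\delta)$-DP algorithm} consists of a measurable abelian group $G$, a map $\Phi$ from datasets to $G$, a probability measure $Q$ on $G$, and a measurable map $\psi\colon G\to\K$. For $Z\sim Q$ independent of the data, the release $\Phi(S)+Z$ must be $(\eps,\delta)$-DP. The output is $\psi(\Phi(S)+Z)$. All components may depend on a public random seed, and privacy is required for each value of the seed.
\end{defn}

It is the release, and not only the output, that must be private. This excludes objective perturbation, where the perturbed objective has to remain secret.

\subsection{Standard Inequalities}
For an $N\times d$ matrix $\Gamma$ with standard Gaussian entries, $\E\|\Gamma\|\le\sqrt N+\sqrt d$. If $N\ge d$, its smallest singular value has expectation at least $\sqrt N-\sqrt d$. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$ \cite{Ver18}. For a Rademacher sum $Y$ with vector coefficients, $\E\|Y\|\ge(\E\|Y\|^2/2)^{1/2}$ \cite{LO94}.

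The next lemma is used only for the upper bounds. Parts (i) and (ii) follow from the log-Sobolev and transportation inequalities.

\begin{lem}[\cite{Led01,dKL18}; see \cite{GLL22}]\label{lem:gibbs}
Let $\nu$ have density proportional to $e^{-U}$ on $\K$, where $U$ is $\sigma^{-2}$-strongly convex.
\begin{enumerate}
\item[(i)] If $f$ is $1$-Lipschitz, then $\E_\nu e^{t(f-\E_\nu f)}\le e^{t^2\sigma^2/2}$ for all real $t$.
\item[(ii)] If $\nu'\propto e^{-U'}$ and $U-U'$ is $a$-Lipschitz, then $|\E_\nu f-\E_{\nu'}f|\le a\sigma^2$ for every $1$-Lipschitz $f$.
\item[(iii)] $\E_\nu U\le\min_\K U+d$.
\end{enumerate}
\end{lem}

\section{Posterior Stability of Additive Noise}

Fix a one-shot $\eps$-DP algorithm and its seed, and a prior on datasets with finite support $\Theta$. Let $Q_x$ be the law of $x+Z$, and let $\mu$ be the marginal law of the release. For $T\in\Theta$ put $\ell_T=\mathrm dQ_{\Phi(T)}/\mathrm d\mu$. Given the release $v$, the posterior probability of $T$ is $\ell_T(v)$ times its prior probability.

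\begin{lem}\label{lem:stable}
For $Q$-almost every $z$ and all $S,S',T\in\Theta$,
\[
\ell_T(\Phi(S')+z)\le e^{2\eps\ham(S,S')}\,\ell_T(\Phi(S)+z).
\]
If $\Theta$ has Hamming diameter at most $N$, then $\ell_T\le e^{\eps N}$ holds $\mu$-almost everywhere.
\end{lem}
\begin{proof}
Put $u=\Phi(S')-\Phi(S)$ and $a=\eps\ham(S,S')$. The measures $Q_{\Phi(S')}$ and $Q_{\Phi(S)}$ are within a factor $e^a$. Translating both and using commutativity, $Q_{x-u}$ and $Q_x$ are within a factor $e^a$ for every $x\in G$. Let $\mu'$ be the law of $v-u$ for $v\sim\mu$. Averaging over the prior gives $\mu\le e^a\mu'$. For every measurable $E$,
\[
\int_E\ell_T(v+u)\,\mathrm d\mu(v)\le e^a\int_E\ell_T(v+u)\,\mathrm d\mu'(v)
=e^aQ_{\Phi(T)-u}(E)\le e^{2a}\int_E\ell_T\,\mathrm d\mu .
\]
Thus $\ell_T(v+u)\le e^{2a}\ell_T(v)$ for $\mu$-almost every $v$. The first claim follows because $Q_{\Phi(S)}\ll\mu$ and $\Theta$ is finite. For the second, $Q_{\Phi(T)}\le e^{\eps N}\mu$.
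\end{proof}

\section{The Lower Bound}

We prove the following form of Theorem~\ref{thm:lower}. The parameters $k$ and $J$ will be the height and the branching factor of a tree.

\begin{thm}\label{thm:param}
There is a constant $A>1$ with the following property. Let $k\ge1$ and $J\ge2$ be integers, let $K=J^k$, and suppose that
\begin{equation}\label{eq:hyp}
K\le\eps n/d\qquad\text{and}\qquad A^kKJ\le d .
\end{equation}
Then every one-shot $\eps$-DP algorithm has expected excess loss at least $A^{-k}\sqrt K\,d/(\eps n)$ on some distribution over convex, $1$-Lipschitz, $\sqrt d$-smooth losses.
\end{thm}

\subsection{Approximate Kernels of Gaussian Matrices}

Let $q=\lfloor d/2\rfloor\ge d/3$, and let $\gamma$ be the law of a $q\times d$ matrix with independent $\mathcal N(0,1/q)$ entries. The distance between tuples $(w_1,\dots,w_L)$ and $(w'_1,\dots,w'_L)$ is $\max_a\|w_a-w'_a\|$. A tuple is \emph{$s$-null} for $M$ if $\|Mw_a\|\le s$ for all $a$. It is \emph{$D$-free over a subspace $U$} if
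\[
\dist\big(w_a,\ U+\operatorname{span}(w_1,\dots,w_{a-1})\big)\ge D\qquad\text{for all }a,
\]
and \emph{$D$-free} if this holds with $U=\{0\}$.

\begin{lem}\label{lem:small}
If a fixed $L$-tuple is within distance $D/10$ of a $D$-free tuple, then it is $(D/2)$-null for $M\sim\gamma$ with probability at most $e^{-qL/6}$.
\end{lem}
\begin{proof}
Let $\hat W$ and $W$ be the $d\times L$ matrices of the given tuple and the free tuple, with singular values $\hat\sigma_a$ and $\sigma_a$. By Gram--Schmidt, $\prod_a\sigma_a\ge D^L$. Hence $\prod_a(1+\sigma_a^2/D^2)\ge\prod_a(2\sigma_a/D)\ge2^L$. By Mirsky's inequality, $\sum_a|\sigma_a-\hat\sigma_a|$ is at most the nuclear norm of $W-\hat W$, which is at most $LD/10$. Since $x\mapsto\ln(1+x^2)$ is $1$-Lipschitz,
\[
\E\exp\Big(-\frac{q\|M\hat W\|_F^2}{2D^2}\Big)=\prod_a\Big(1+\frac{\hat\sigma_a^2}{D^2}\Big)^{-q/2}\le e^{-qL(\ln2-1/10)/2}.
\]
On the event in question $\|M\hat W\|_F^2\le LD^2/4$. Markov's inequality finishes the proof, as $(\ln2-1/10)/2-1/8>1/6$.
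\end{proof}

Next we show that a posterior with bounded density can make only a few tuples likely to be null.

\begin{lem}\label{lem:cover}
Let $\pi\le e^\Lambda\gamma$ be a probability measure. Let $\cT\subseteq\K^L$ be a finite set of tuples, each of which is $s$-null with $\pi$-probability at least $e^{-H}$. Let $R\le d$ be an integer with $qR\ge32(\Lambda+H)+2$. Then $\cT$ has a subset of size at most $2e^{16H}(1+1/s)^{RL}$ that is within distance $10s$ of every tuple in $\cT$.
\end{lem}
\begin{proof}
Stack $16$ independent matrices into a $16q\times d$ matrix $T$. Let $V$ be the span of its right singular vectors with singular value at most $1$.

First let the matrices have law $\gamma$. Put $\chi(T)=\min_O\|TO\|_F$, where $O$ ranges over $d\times R$ matrices with orthonormal columns. This function is $1$-Lipschitz in the Frobenius norm, and $\E\chi\ge(4-\sqrt3)\sqrt R\ge2\sqrt R$. If $\dim V\ge R$ then $\chi\le\sqrt R$, which has probability at most $e^{-qR/2}$. When the matrices have law $\pi$ instead, it follows that
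\[
\Pr[\dim V\ge R]\le e^{16\Lambda-qR/2}\le e^{-16H}/2 .
\]

Take a maximal subset $\cT'\subseteq\cT$ with pairwise distances greater than $10s$. Call a tuple \emph{captured} if it is $s$-null for all $16$ matrices and $\dim V<R$. Each tuple is captured with probability at least $e^{-16H}/2$. Every vector $w$ in a captured tuple satisfies $\dist(w,V)\le\|Tw\|\le4s$. So the projections to $V^L$ of the captured members of $\cT'$ have pairwise distances greater than $2s$. They lie in the unit ball of a normed space of dimension at most $RL$, so by volume comparison there are at most $(1+1/s)^{RL}$ of them. Taking expectations bounds $|\cT'|$.
\end{proof}

\subsection{The Hard Instance}

Set
\[
D=\frac1{32\sqrt K},\qquad r=\frac D{40\cdot50^k},\qquad h=\frac q{2\cdot10^6\cdot50^k},\qquad p=\frac h{4\eps n},\qquad p_0=\frac{8p\sqrt K}r,
\]
and, for $0\le j\le k$,
\[
\Delta_j=4r\cdot50^j,\qquad H_j=h(50J)^j,\qquad \Lambda=qK/200 .
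\]
Then $\Delta_k=D/10$ and
\begin{equation}\label{eq:mass}
2\eps n(Kp+p_0)=\tfrac12hK(1+10240\cdot50^k)\le5121H_k\le\Lambda .
\end{equation}
In particular $Kp+p_0\le1$ by \eqref{eq:hyp}. Also $h\ge(A/50)^kKJ/(6\cdot10^6)$ and $\ln(1+1/r)=O(k\ln J)$. For a sufficiently large absolute constant $A$ we therefore have $h\ge1$, $4/r\le\sqrt d$, and
\begin{equation}\label{eq:large}
\begin{gathered}
K\ln(1+1/r)\le h,\qquad k\sqrt{KJ/d}\le\tfrac1{32},\\
\sqrt K(k+1)^2e^{-h}\le\tfrac1{32},\qquad (K+1)e^{-h/12}+e^{-q/2}\le\tfrac1{1024}.
\end{gathered}
\end{equation}

Draw $M\sim\gamma$. Independently, draw $X=(X_1,\dots,X_K)$ uniformly from $\Omega=(\{\pm d^{-1/2}\}^d)^K$. We call the unit vectors $X_i$ \emph{atoms} and write $Y=\sum_iX_i$. Let $\hat M$ be a function of $M$ with finite range such that $\|\hat M\|\le4$ always, and $\|\hat M-M\|\le r$ whenever $\|M\|\le4$.

The distribution $\mathcal P_{X,M}$ draws a label and returns the corresponding loss:
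\begin{itemize}
\item each label $i\in[K]$ has probability $p$ and loss $-\ip{X_i}w$;
\item label $0$ has probability $p_0$ and loss $g(w)=\frac14\big(\sqrt{\|\hat Mw\|^2+r^2}-r\big)$;
\item the remaining label has the zero loss.
\end{itemize}
These losses are convex, $1$-Lipschitz and $(4/r)$-smooth, and
\[
F(w)=-p\ip Yw+p_0g(w).
\]

The $n$ labels are independent of $(X,M)$. Call them \emph{balanced} if each of the labels $0,\dots,K$ occurs at most twice its expected number of times. Since $p_0n\ge pn\ge h/4$, the Chernoff bound shows that this fails with probability at most $(K+1)e^{-h/12}$.

We may assume that the decoder takes values in a fixed finite set $\cW\subset\K$, since rounding changes the loss by an arbitrarily small amount. In Sections~\ref{sec:lists} and~\ref{sec:corr} we condition on the seed and on a balanced label sequence. The dataset is then a function $S(X,M)$ with finitely many values. Let $\pi_v$ be the posterior law of $M$ given the release $v$, that is, $\pi_v(\mathrm dM)=\E_X[\ell_{S(X,M)}(v)]\,\gamma(\mathrm dM)$. For fixed $(M,Z)$, write
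\[
v(X)=\Phi(S(X,M))+Z,\qquad w(X)=\psi(v(X)).
\]
Changing one atom changes at most $2pn$ samples. By Lemma~\ref{lem:stable} and \eqref{eq:mass}, the following holds for almost every $(M,Z)$ and all $X,X'\in\Omega$:
\begin{equation}\label{eq:post}
\pi_{v(X)}\le e^\Lambda\gamma,\qquad\text{and}\qquad\pi_{v(X')}\le e^{hB}\pi_{v(X)}\ \text{ if $X,X'$ differ in at most $B$ atoms.}
\end{equation}

\subsection{Predicting the Outputs on Nearby Datasets}\label{sec:lists}

For each release $v$ with $\pi_v\le e^\Lambda\gamma$, we construct lists $\cL_j(v)\subseteq\cW^{J^j}$ of size at most $e^{H_j}$. They depend only on $v$, and not on the true $M$.

Put $\cL_0(v)=\{\psi(v)\}$. For $0\le j<k$, let $\cT_j(v)$ be the set of tuples in $\cW^{J^j}$ that are $5\Delta_j$-null with $\pi_v$-probability at least $e^{-3H_j}$. Since $3H_j\le\Lambda$, Lemma~\ref{lem:cover} applies with $R=K$. It gives a cover of $\cT_j(v)$ of radius $50\Delta_j=\Delta_{j+1}$, whose size by \eqref{eq:large} is at most
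\[
2e^{48H_j}(1+1/r)^{KJ^j}\le e^{50H_j}.
\]
Take the first such cover in a fixed ordering of the finitely many possibilities, so that it is measurable in $v$. Let $\cL_{j+1}(v)$ consist of all concatenations of $J$ tuples from this cover. Its size is at most $e^{50JH_j}=e^{H_{j+1}}$.

Given $(M,Z)$, call $X$ \emph{typical} if $v=v(X)$ satisfies both of the following conditions.
\begin{enumerate}
\item[(T1)] For each $j<k$, every tuple in $\cL_j(v)$ that is $5\Delta_j$-null for $M$ is $5\Delta_j$-null with $\pi_v$-probability at least $e^{-2H_j}$.
\item[(T2)] No tuple in $\cL_k(v)$ that is $(D/2)$-null for $M$ lies within distance $D/10$ of a $D$-free tuple.
\end{enumerate}

\begin{lem}\label{lem:typical}
Over the choice of $(X,M,Z)$, the probability that $X$ is not typical is at most $(k+1)e^{-h}$.
\end{lem}
\begin{proof}
Given the release $v$, the lists are fixed and $M\sim\pi_v$. By a union bound, (T1) fails for a given $j$ with probability at most $e^{H_j}e^{-2H_j}\le e^{-h}$. By Lemma~\ref{lem:small}, (T2) fails with probability at most $e^{H_k+\Lambda-qK/6}\le e^{-h}$.
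\end{proof}

Now fix $(M,Z)$ such that $\|M\|\le4$ and \eqref{eq:post} holds. A \emph{tree of height $0$} is a typical $X$ such that $w(X)$ is $\Delta_0$-null for $M$. Its \emph{leaf tuple} is $(w(X))$. A \emph{tree of height $j+1$} consists of a typical root $X$ and a sequence of $J$ trees of height $j$, whose roots each differ from $X$ in at most $J^j$ atoms. Its leaf tuple is the concatenation of their leaf tuples.

\begin{lem}\label{lem:tree}
The leaf tuple of a tree of height $j\le k$ with root $X$ is within distance $\Delta_j$ of a member of $\cL_j(v(X))$. No tree of height $k$ has a $D$-free leaf tuple.
\end{lem}
\begin{proof}
A leaf tuple is $\Delta_0$-null for $M$. Since $\|M\|\le4$, any tuple within distance $\Delta_j$ of it is $5\Delta_j$-null for $M$.

The first claim is immediate for $j=0$. Consider a tree of height $j+1$ with root $X$, and one of its subtrees, with root $X'$ and leaf tuple $\tau$. By induction, $\tau$ is within $\Delta_j$ of some $\hat\tau\in\cL_j(v(X'))$. This tuple is $5\Delta_j$-null for $M$. By (T1), it is $5\Delta_j$-null with $\pi_{v(X')}$-probability at least $e^{-2H_j}$. By \eqref{eq:post}, the same event has $\pi_{v(X)}$-probability at least $e^{-2H_j-hJ^j}\ge e^{-3H_j}$. Thus $\hat\tau\in\cT_j(v(X))$.

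To add up the approximation errors, we use the slack in the constant $5$. We maintain the stronger statement that the distance at height $j$ is at most $\Delta_j$ when the covers have radius $49\Delta_j$. Such covers exist with the same size bound. Indeed, in the proof of Lemma~\ref{lem:cover} with $s=5\Delta_j$, separation $49\Delta_j$ leaves the projections more than $49\Delta_j-8s=9\Delta_j>2r$ apart, so they number at most $(1+1/r)^{KJ^j}$. We take the covers in the definition of the lists to have this radius; Lemma~\ref{lem:typical} uses only their size. Then $\tau$ is within $\Delta_j+49\Delta_j=\Delta_{j+1}$ of the cover of $\cT_j(v(X))$. Concatenating over the $J$ subtrees completes the induction.

At height $k$, the approximating tuple is within $\Delta_k=D/10$ of the leaf tuple and is $(D/2)$-null for $M$. By (T2) at the root, the leaf tuple is not $D$-free.
\end{proof}

\subsection{Outputs Near the Kernel Ignore the Atoms}\label{sec:corr}

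Keep $(M,Z)$ fixed as above. For a subspace $U$, say that $(X,U)$ is \emph{$j$-blocked} if no tree of height $j$ with root $X$ has a leaf tuple that is $D$-free over $U$. By Lemma~\ref{lem:tree}, $(X,\{0\})$ is $k$-blocked for every $X$.

\begin{lem}\label{lem:block}
Suppose that $X$ is typical and $(X,U)$ is $j$-blocked, where $j\ge1$. Then there is a subspace $U'\supseteq U$ with $\dim U'\le\dim U+J^j$ such that $(X',U')$ is $(j-1)$-blocked for every $X'$ that differs from $X$ in at most $J^{j-1}$ atoms.
\end{lem}
\begin{proof}
Start with $U'=U$. While some such pair $(X',U')$ is not $(j-1)$-blocked, take a tree that witnesses this and add the $J^{j-1}$ vectors of its leaf tuple to $U'$. If this happened $J$ times, the chosen trees and the root $X$ would form a tree of height $j$ whose leaf tuple is $D$-free over $U$. So the process stops after fewer than $J$ steps.
\end{proof}

Define $V(X)=w(X)$ if $\|M\|\le4$ and $\|Mw(X)\|\le4r$, and $V(X)=0$ otherwise.

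\begin{lem}\label{lem:corr}
Over the choice of $(X,M,Z)$, we have $\E\ip Y{V(X)}\le\frac3{32}\sqrt K$.
\end{lem}
\begin{proof}
Fix $(M,Z)$ with $\|M\|\le4$ for which \eqref{eq:post} holds, and let $a$ be the fraction of $\Omega$ that is not typical. Choose a uniformly random chain $[K]\supset I_k\supset\dots\supset I_1=\{i\}$ with $|I_j|=J^{j-1}$. Let $X^{(k)}$ be uniform in $\Omega$. For $j=k,\dots,1$, obtain $X^{(j-1)}$ from $X^{(j)}$ by resampling the atoms indexed by $I_j$. Put $X=X^{(0)}$ and $V=V(X)$. Each $X^{(j)}$ is uniform, and $i$ is uniform and independent of $X$. Hence $\E\ip YV=K\,\E\ip{X_i}V$.

Set $U_{k+1}=\{0\}$. For $j=k,\dots,1$, let $U_j$ be given by Lemma~\ref{lem:block} applied to $(X^{(j)},U_{j+1})$. If the hypotheses of that lemma fail, put $U_j=U_{j+1}$. When all of $X^{(k)},\dots,X^{(0)}$ are typical, the pair $(X,U_1)$ is $0$-blocked, and so $\dist(V,U_1)<D$. Therefore
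\[
\E\dist(V,U_1)\le D+(k+1)a .
\]

Let $P_j$ be the orthogonal projection onto $U_j\cap U_{j+1}^\perp$. It has rank at most $J^j$. Condition on $X^{(k)},\dots,X^{(j)}$ and $I_k,\dots,I_j$, which fixes $P_j$. Whatever the smaller sets in the chain are, the atoms $(X_l)_{l\in I_j}$ are independent and uniform, and the other atoms of $X$ are fixed. So, conditionally, $i$ is uniform in $I_j$ and independent of $X$. Each atom has mean zero and covariance $1/d$ times the identity, which gives
\[
\E\ip{P_jX_i}V=\frac1{|I_j|}\,\E\Big\langle P_j\sum_{l\in I_j}X_l,\ V\Big\rangle\le\frac1{|I_j|}\sqrt{\frac{|I_j|\,J^j}d}=\sqrt{\frac Jd}.
\]
The sum of the $P_j$ is the projection onto $U_1$, and $\|X_i\|=1$. Thus
\[
\E\ip YV\le K\big(k\sqrt{J/d}+D+(k+1)a\big).
\]
Now average over $(M,Z)$ using Lemma~\ref{lem:typical}. By \eqref{eq:large} and the choice of $D$, each of the three terms is at most $\sqrt K/32$.
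\end{proof}

\subsection{Bounding the Excess Loss}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Expectations are now over $(X,M)$, the labels, the seed and the noise. Let $\hat w$ be the output, and let $\Pi$ be the projection onto $\ker\hat M$. This projection has rank at least $d/2$ and is independent of $X$. The penalty $g$ vanishes on $\ker\hat M$, so
\[
\E F^*\le-p\,\E\|\Pi Y\|\le-p\sqrt K/2
\]
by the inequality for Rademacher sums.

Let $\mathcal E$ be the event that the labels are balanced and $\|M\|\le4$. Since $\Pr[\|M\|>4]\le e^{-q/2}$, \eqref{eq:large} gives $\Pr[\mathcal E^c]\le1/1024$. Let $b$ be the probability that $\mathcal E$ holds and $\|M\hat w\|>4r$. On that event $\|\hat M\hat w\|>3r$, and so $g(\hat w)\ge r/2$. As $g\ge0$,
\[
p_0\,\E g(\hat w)\ge p_0rb/2=4bp\sqrt K .
\]
We have $\E\|Y\|^2=K$. Lemma~\ref{lem:corr} and the Cauchy--Schwarz inequality therefore give
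\[
\E\ip Y{\hat w}\le\sqrt K\Big(\frac3{32}+\frac1{32}+\sqrt b\Big)\le\sqrt K\Big(\frac3{16}+4b\Big).
\]
Combining the three displays yields $\E[F(\hat w)-F^*]\ge\frac5{16}p\sqrt K$. Allowing for the rounding of the decoder, some fixed $(X,M)$ gives expected excess loss at least
\[
\frac{p\sqrt K}4\ge\frac{\sqrt K\,d}{10^8\cdot50^k\,\eps n}\ge A^{-k}\frac{\sqrt K\,d}{\eps n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k=\lceil\sqrt{\ln\kappa}\rceil$ and $J=\lfloor(\kappa/A^k)^{1/(k+1)}\rfloor$. For large $\kappa$ we have $J\ge2$. Also $A^kKJ\le\kappa$, which implies \eqref{eq:hyp}. Moreover,
\[
K\ge\kappa^{k/(k+1)}(2A)^{-k}\ge\kappa\,e^{-O(\sqrt{\ln\kappa})}.
\]
The first claim follows from Theorem~\ref{thm:param}, because $\sqrt\kappa\,d/(\eps n)=\min\{\sqrt{d/(\eps n)},\,d^{3/2}/(\eps n)\}$ and $d\le n$.

If $d\ge(\eps n)^{2/3}$, then $\eps n/d\le\sqrt d$ and $\kappa=\eps n/d$. Take $k=1$ and $K=J=\lfloor\kappa/\sqrt A\rfloor$. Again \eqref{eq:hyp} holds, and Theorem~\ref{thm:param} gives $\Omega(\sqrt{d/(\eps n)})$.
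\end{proof}

\section{Matching One-Shot Algorithms}

\subsection{Output Perturbation}

We recall the standard argument \cite{CMS11,SSSS09}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $\Phi(S)$ minimize $\frac1n\sum_if_i(w)+\frac\lambda2\|w\|^2$ over $\K$. Changing one sample moves it by at most $2/(\lambda n)$. By stability, its expected excess loss is at most $\lambda/2+2/(\lambda n)$. Add noise with density proportional to $\exp(-\eps\lambda n\|z\|/2)$ and project onto $\K$. The release is $\eps$-DP, and $\E\|Z\|=2d/(\eps\lambda n)$. Take $\lambda=\sqrt{d/(\eps n)}$.
\end{proof}

\subsection{Stable Rounding}

Fix an integer $B$ with $1\le B<n/2$, and set
\[
\lambda=\sqrt{n+dB^2\ln(2n)},\qquad\eta=\frac\lambda{200B^2\ln(2n)} .
\]
For $T\subseteq[n]$ let $U_T(w)=\eta\big(\sum_{i\in T}f_i(w)+\frac\lambda2\|w\|^2\big)$. The seed is a Poisson process $\{(w_a,t_a)\}$ on $\K\times(0,\infty)$ with Lebesgue intensity. The \emph{winner} $y_T$ is the point $w_a$ that minimizes $t_ae^{U_T(w_a)}$, with ties broken in favor of smaller $t_a$. It depends only on the seed and on the samples indexed by $T$.

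Call $T$ \emph{large} if $|T|\ge n-2B$. Call a large set \emph{stable} if all its large subsets have the same winner. Let $t(S)\le2B$ be the minimum of $n-|T|$ over stable sets $T$. The \emph{weight} of $S$ is $\omega(S)=\max\{B-t(S),0\}$. When the weight is positive, let $y(S)$ be the winner of a stable set that attains the minimum.

\begin{lem}\label{lem:weight}
The point $y(S)$ is well defined. If $\ham(S,S')=1$, then $|\omega(S)-\omega(S')|\le1$, and $y(S)=y(S')$ whenever both weights are positive.
\end{lem}
\begin{proof}
Two stable sets of size greater than $n-B$ have a large intersection, and hence the same winner. Now let $S$ and $S'$ differ at position $i$. If $T$ is stable for $S$ and $|T|>n-2B$, then $T\setminus\{i\}$ is stable for $S'$. Thus $t(S')\le t(S)+1$, and this also holds when $t(S)=2B$. The reverse inequality follows by symmetry. If both weights are positive, with minimizing sets $T$ and $T'$, then $(T\cap T')\setminus\{i\}$ is large. Its winner equals both $y(S)$ and $y(S')$.
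\end{proof}

Let $\xi(S)$ be the largest excess loss of $y_T$ over all large sets $T$.

\begin{lem}\label{lem:round}
For every $S$, we have $\omega(S)=B$ with probability at least $1/2$ over the seed. If $S$ is drawn i.i.d., then $\E\,\xi(S)=O(\lambda/n)$.
\end{lem}
\begin{proof}
Fix $S$. Let $N=\int_\K e^{-U_{[n]}}$, and let $\nu$ have density $e^{-U_{[n]}}/N$. By the mapping theorem, the numbers $u_a=Nt_ae^{U_{[n]}(w_a)}$ form a unit-rate Poisson process with independent marks $w_a\sim\nu$. Number the points so that $u_1<u_2<\cdots$.

Put $\zeta(w)=2B\eta\max_i|f_i(w)-\E_\nu f_i|$ and $\theta=10\ln(2n)$. Lemma~\ref{lem:gibbs}(i), with $\sigma^2=1/(\eta\lambda)$, gives
\[
\E_\nu e^{\theta\zeta}\le2n\exp(2\theta^2B^2\eta/\lambda)=e^{\theta/5}.
\]
It follows that $\E_\nu e^\zeta\le e^{1/5}$ and $\E_\nu[e^\zeta\mathbf 1\{\zeta>2\}]\le e^{\theta/5-2(\theta-1)}\le1/n$.

Deleting at most $2B$ samples multiplies each score $u_a$ by a factor in $[e^{-\zeta(w_a)},e^{\zeta(w_a)}]$, apart from a factor common to all $a$. So the winner of a large set is either $w_1$ or a \emph{rival}: a point $w_a$ with $a\ge2$ and $u_a\le u_1e^{\zeta(w_1)+\zeta(w_a)}$. Conditioning on the first point and using $\E u_1=1$, we get, for any $\varphi\ge0$,
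\begin{equation}\label{eq:rival}
\E\sum_{\text{rivals }w_a}\varphi(w_a)=\E_\nu\Big[\varphi\cdot\big(e^\zeta\,\E_\nu e^\zeta-1\big)\Big].
\end{equation}
For $\varphi=1$ this is at most $e^{2/5}-1<1/2$. If there is no rival then $[n]$ is stable, which proves the first claim.

For $\varphi=F-F^*\in[0,2]$, equation \eqref{eq:rival} shows that the expectation of $\xi(S)$ over the seed is $O(\E_\nu\varphi+1/n)$. It remains to average over $S$, for which we follow \cite{GLL22}. By Lemma~\ref{lem:gibbs}(ii), replacing one sample changes the expectation of any loss under $\nu$ by at most $2/\lambda$. This bounds the expected gap between the population and empirical losses. Together with Lemma~\ref{lem:gibbs}(iii), it gives
\[
\E_S\E_\nu\varphi\le\frac2\lambda+\frac\lambda{2n}+\frac d{\eta n}=O(\lambda/n).\qedhere
\]
\end{proof}

We use $m=\lceil\log_2n\rceil$ independent seeds, giving weights $\omega_j$ and points $y_j$. Round each $y_j$ to a point $\bar y_j$ of a fixed $(1/n)$-net $\mathcal C\subset\K$ of size at most $(3n)^d$. Say that a decoder \emph{fails} if some weight equals $B$, but the decoder does not output a point $\bar y_j$ such that $\omega_j>0$ and $\omega_1,\dots,\omega_{j-1}<B$.

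\begin{lem}\label{lem:decode}
A decoder that fails with probability at most $1/n$ has expected excess loss $O\big(1/\sqrt n+B\sqrt{d\ln n}/n\big)$.
\end{lem}
\begin{proof}
With probability at least $1-2/n$, some weight equals $B$ and the decoder does not fail. The excess loss is then at most
\[
\frac1n+\sum_{j=1}^m\xi_j(S)\,\mathbf 1\{\omega_1,\dots,\omega_{j-1}<B\},
\]
where $\xi_j$ is computed with the $j$th seed. Given $S$, the indicator is independent of $\xi_j(S)$ and has mean at most $2^{1-j}$. Apply Lemma~\ref{lem:round}.
\end{proof}

In both applications below, the claimed bound is trivial if $B\ge n/2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $\ell=\lceil d\log_2(3n)\rceil$, and fix an injection $\operatorname{enc}\colon\mathcal C\to\{\pm1\}^\ell$. Let $\Phi(S)\in\R^{m\ell}$ consist of the blocks $\omega_j\operatorname{enc}(\bar y_j)$, with a zero block when $\omega_j=0$. By Lemma~\ref{lem:weight}, its $\ell_\infty$-sensitivity is at most $1$. Noise with density proportional to $e^{-\eps\|z\|_\infty}$ therefore makes it $\eps$-DP \cite{HT10}.

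The variable $\eps\|Z\|_\infty$ is Gamma with shape $m\ell$, so $\E e^{\eps\|Z\|_\infty/2}=2^{m\ell}$. For $B=\lceil4(m\ell+\ln n)/\eps\rceil$, we thus have $\|Z\|_\infty<B/2$ with probability at least $1-1/n$. The decoder reads the signs of the first block in which all coordinates have magnitude greater than $B/2$. It outputs $0$ if this does not give a codeword. When $\|Z\|_\infty<B/2$, any such block has positive weight and correct signs, and every block of weight $B$ qualifies. Lemma~\ref{lem:decode} applies with $B=O(d\ln^2(n)/\eps)$.
\end{proof}

\section{No Polynomial Gap under Approximate Privacy}

Lemma~\ref{lem:stable} uses privacy at noise values that are exponentially unlikely under the true dataset. Approximate privacy places no constraint there. The following example shows that this difference changes the answer.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
Let $\Phi(S)\in\R^{[m]\times\mathcal C}$ have the entry $\omega_j$ at position $(j,\bar y_j)$ for each $j$ with $\omega_j>0$, and zeros elsewhere. By Lemma~\ref{lem:weight}, changing one sample changes at most $m$ coordinates, each by at most $1$.

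For $\eps'\le1$ and $\delta'<1/2$, there is a truncated Laplace distribution, supported on $|z|\le\ln(1+1/\delta')/\eps'$, that gives $(\eps',\delta')$-DP for a scalar statistic of sensitivity $1$ \cite{GDGK20}. Add independent noise of this kind to every coordinate, with $\eps'=\eps/m$ and $\delta'=\delta/m$. Composition over the coordinates that change shows that the release is $(\eps,\delta)$-DP.

Take $B=\lfloor2m\ln(1+m/\delta)/\eps\rfloor+1$, so that $\|Z\|_\infty<B/2$ always. The decoder finds the first block with a coordinate greater than $B/2$ and outputs the corresponding net point, or $0$ if there is no such block. It never fails, so Lemma~\ref{lem:decode} gives the claim.
\end{proof}

\end{document}
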